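# Efficient Edge Inference in Semiparametric Exponential Family Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study inference on one edge of an exponential family graphical model with $d$ nodes, maximum degree $s$ and unknown base measures, from $n\le d$ observations. The composite pairwise score test of Yang, Ning and Liu requires $s^2\log^3d=o(\sqrt n)$ and a sparse inverse Hessian. We show that its efficiency can be exponentially small in the degree. We construct an estimator that is asymptotically normal when $s\log d=o(\sqrt n)$, with no sparsity of the inverse Hessian. If the interactions have bounded total strength at each node and the Gibbs sampler has a spectral gap, the estimator attains the semiparametric information bound of the entire joint model, and its one-sided test is asymptotically most powerful. The variables may be discrete, continuous or unbounded, and no smoothness of the base measures is needed. The sparsity condition is sharp.

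## 1 Introduction

Let $X=(X_1,\ldots,X_d)^T$ have distribution
$$
P(dx)\propto\exp\Big(\sum_{a<b}\beta_{ab}x_ax_b\Big)\prod_{l=1}^d\mu_l(dx_l),\tag{1.1}
$$
where $\beta_{ab}=\beta_{ba}$ and the $\sigma$-finite base measures $\mu_l$ are unknown. The nonzero coefficients are the edges of the conditional independence graph. Yang, Ning and Liu (2018), cited below as YNL, introduced this model for mixed data. We want tests and confidence intervals for one coefficient $\beta_{jk}$.

Theorem 4.7 of YNL establishes a normal limit for their composite pairwise score under $\beta_{jk}=0$. It assumes that certain columns of two inverse Hessians are $s_0$-sparse and that $s(s+s_0)\log^3d=o(\sqrt n)$. The degree must therefore be below $n^{1/4}$. The theorem makes no claim about power. We strengthen it in two ways.

First, we obtain a normal limit at every value of $\beta_{jk}$ when $s\log d=o(\sqrt n)$. A moment bound on linear forms replaces the sparsity of the inverse Hessian. In one version of the procedure, only one endpoint of the edge needs to have small degree. Under YNL's own assumptions the procedure is also valid, and its variance exceeds theirs by at most an arbitrarily small constant.

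Second, we determine the best possible local power and attain it under a mixing condition. This is our main result, Theorem 4.8. The benchmark is the information in the joint model (1.1), with all other edges and all $d$ base measures unknown. The conditional law of $(X_j,X_k)$ given the other variables, on which nodewise methods rely, can carry an arbitrarily small fraction of this information. We recover the rest by permuting all variables in a window around the edge within small blocks of observations. The key step shows that windows and blocks of bounded size lose arbitrarily little information, uniformly in the dimension, the degree and the base measures.

### 1.1 Related Works

Efficient edge inference under $s\log d=o(\sqrt n)$ is known for Gaussian graphical models (Ren et al., 2015; see also Janková and van de Geer, 2018). Yu et al. (2020) give valid inference for more general pairwise models by score matching, with a parametric specification of the density. Shah and Peters (2020) test conditional independence using the residuals of two regressions. Neither of the last two papers shows that the information of the joint model is attained. We know of no earlier efficiency theorem for (1.1) in high dimensions.

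The removal of a base measure by conditioning on order statistics is due to Kalbfleisch (1978). Liang and Qin (2000) use pairs of observations, and Ning et al. (2017) carry this to high-dimensional regression. In fixed dimension, Sei and Yano (2022) condition on the order statistics of every margin and prove consistency. For a fixed law with two margins, Harchaoui et al. (2020) give a Hoeffding-type expansion of permutation averages, which is the closest precedent for our Lemma A.3.

Our debiasing program adapts that of Javanmard and Montanari (2014). Cai et al. (2023) combine weighting with sample splitting to avoid a sparse inverse Hessian in binary regression. That larger conditional blocks improve composite likelihood is known from Liang and Jordan (2008). Koehler et al. (2023) use functional inequalities to compare score matching with maximum likelihood up to multiplicative constants. Our proof also uses the relation between maximal correlations and spectral gaps (Peyre, 2010; Qin and Wang, 2024) and the finite speed of propagation argument for spin systems (Martinelli, 1999).

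### 1.2 Notation

The target pair is $e=\{j,k\}$, and $\mathbf e_f$ is the unit vector with index $f$. If $v$ is indexed by pairs of nodes, then $v_l=(v_{la})_{a\ne l}$ and $q_v(x)=\sum_{a<b}v_{ab}x_ax_b$. For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(P)$. For $\Lambda\subset[d]$ define the orthogonal projections
$$
E_\Lambda F=\mathbb E(F\mid X_{\Lambda^c}),\qquad Q_\Lambda F=F-E_\Lambda F,
$$
written $E_l,Q_l$ when $\Lambda=\{l\}$. Let $\ell(t)=\log(1+e^{-t})$, let $\Phi$ be the standard normal distribution function, and put $z_\alpha=\Phi^{-1}(1-\alpha)$. Convergence in distribution is written $\rightsquigarrow$. "With high probability" means with probability tending to one. Numbered references to YNL follow arXiv:1412.8697v2.

### 1.3 Paper Organization

The information bound is defined in §2 and the procedure in §3. We state the results in §4 and discuss their limits in §5. The appendices contain the proofs.

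## 2 Information in Semiparametric Exponential Family Graphical Models

Up to additive constants, the scores of (1.1) form the space
$$
\mathcal T=\Big\{F=q_v+\sum_{l=1}^dg_l(x_l):\ g_l(X_l)\in L^2(P)\Big\}.
$$

**Definition 2.1** (Edge information). The information on $\beta_{jk}$ in the window $\Lambda$, and in the joint model, are
$$
I_\Lambda=\inf\{\|Q_\Lambda F\|^2:F\in\mathcal T,\ v_e=1\},\qquad I=\inf\{\operatorname{Var}F:F\in\mathcal T,\ v_e=1\}.
$$

Thus $I$ is the usual efficient information, and $I_\Lambda$ is its counterpart for the law of $X_\Lambda$ given $X_{\Lambda^c}$. The latter increases with $\Lambda$ up to $I_{[d]}=I$.

### 2.1 Examples

**Gaussian Graphical Models:** Let $X\sim N(0,\Theta^{-1})$ and $Y=\Theta X$. Then $Y_jY_k\in\mathcal T$, and $\operatorname{Cov}(Y_jY_k,F)=v_e$ for all $F\in\mathcal T$. The Cauchy–Schwarz inequality gives $1/I=\Theta_{jj}\Theta_{kk}+\Theta_{jk}^2$. This is the variance that Ren et al. (2015) attain when Gaussianity is known.

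**Two Stars:** Let $j$ and $k$ be the centers of disjoint stars with $D$ leaves each, spins $\pm1$, no external field and edge weight $\vartheta$. Let all other nodes be isolated. Write $r_j,r_k$ for the residuals of the linear regressions of the centers on their leaves. Each has variance
$$
a=\frac{1-\tanh^2\vartheta}{1+(D-1)\tanh^2\vartheta}.
$$
Since $\operatorname{Cov}(r_jr_k,F)=a^2v_e$ on $\mathcal T$, we get $I=a^2$.

A leaf configuration $y$ has probability $\cosh(\vartheta\sum y_i)/(2\cosh\vartheta)^D$. Hence
$$
\sigma^2:=\mathbb E\operatorname{Var}(X_j\mid\text{leaves})\le\mathbb E\operatorname{sech}\Big(\vartheta\sum Y_i\Big)=\cosh^{-D}\vartheta .
$$
The choice $F=r_jr_k$ gives $I_{\{j,k\}}\le a^2-(a-\sigma^2)^2\le2a\sigma^2$, so
$$
I/I_{\{j,k\}}\ge\cosh^{D-2}(\vartheta)/(2D).\tag{2.1}
$$
Proposition 4.5 shows that the score of YNL extracts at most the information $I_{\{j,k\}}$.

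## 3 Graph Estimation and Uncertainty Assessment

We observe independent copies $X_1,\ldots,X_n$ of $X$, with entries $X_{il}$. The tuning parameters are a block size $m\ge2$, an integer radius $R\ge0$ and a number $A\ge1$. Put $\lambda=A\sqrt{\log d/n}$.

### 3.1 A Nuisance-Free Conditional Likelihood

Arrange $m$ observations as the rows of a matrix $\mathbf X$, called a block. Fix a window $\Lambda$ containing $j$ or $k$. The *orbit* $\mathcal O$ of the block is the finite set of matrices obtained by permuting each column in $\Lambda$ separately. Let $T_{ab}(\mathbf X)=\sum_{i\le m}X_{ia}X_{ib}$. Collect $T_{ab}$ and $\beta_{ab}$, over the pairs that meet $\Lambda$, into vectors $T$ and $\theta$. The product of the base measures is invariant under these permutations, so
$$
\mathbb P(\mathbf X=\mathbf y\mid\mathcal O)\propto\exp\{\theta^TT(\mathbf y)\},\qquad\mathbf y\in\mathcal O.\tag{3.1}
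$$
Define
$$
H_{\Lambda,m}=m^{-1}\mathbb E\operatorname{Cov}(T\mid\mathcal O),\qquad I_{\Lambda,m}=\min_{v_e=1}v^TH_{\Lambda,m}v .
$$
Enlarging $\Lambda$ coarsens the conditioning, so $I_{\Lambda,m}$ increases with $\Lambda$.

For two observations put $W^l=(X_{1l}-X_{2l})(X_{1,\setminus l}-X_{2,\setminus l})$. The population Hessian used by YNL is
$$
H^l=\mathbb E[\ell''(\beta_l^TW^l)W^lW^{lT}]=2H_{\{l\},2}.
$$
For $l\in\Lambda$ and $F\in\mathcal T$ with quadratic coefficients $v$,
$$
\tfrac13v_l^TH^lv_l\le v^TH_{\Lambda,m}v\le\|Q_\Lambda F\|^2,\tag{3.2}
$$
where the middle term ignores pairs that miss $\Lambda$. For the first inequality, condition on the smaller orbit generated by exchanging column $l$ within $\lfloor m/2\rfloor$ disjoint pairs of rows. For the second, note that $v^TT-\sum_{i\le m}Q_\Lambda F(X_i)$ is constant on orbits. In particular, $I_{\Lambda,m}\le I_\Lambda\le I$.

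### 3.2 Pilot Estimator and Choice of Window

Set aside $n_1=\lfloor n/(2m)\rfloor$ disjoint pairs of observations, with vectors $W^l_1,\ldots,W^l_{n_1}$. For each node compute
$$
\hat\beta_l\in\arg\min_b\Big\{\frac1{n_1}\sum_{i\le n_1}\ell(b^TW_i^l)+\lambda\|b\|_1\Big\}.\tag{3.3}
$$
Start from $\Lambda=\{j,k\}$ and repeat the following step $R$ times: for each current member $l$, add the $R$ nodes $a$ with the largest $|\hat\beta_{la}|$. The final window has at most $2(R+1)^R$ nodes. Form $\hat\theta$ from $\{\hat\beta_l:l\in\Lambda\}$, averaging when a pair has both ends in $\Lambda$.

### 3.3 Graph Inference: Window Score Test

Divide the remaining data into $N=\lfloor(n-2n_1)/m\rfloor$ blocks, and write $\mathbb P_N$ for the average over blocks. On each orbit, let $\hat{\mathbb E}$ be expectation under (3.1) with $\hat\theta$ in place of $\theta$. For each block choose a real function $\phi$ on its orbit by solving the convex program
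$$
\hat\sigma^2=\min\ \mathbb P_N\hat{\mathbb E}\phi^2\quad\text{subject to}\quad
\begin{cases}\hat{\mathbb E}\phi=0\ \text{ in every block},\\ \|\mathbb P_N\hat{\mathbb E}(\phi T)-\mathbf e_e\|_\infty\le\lambda,\\ \mathbb P_N\|\phi\|_\infty^4\le A^4.\end{cases}\tag{3.4}
$$
The minimizer is unique and depends on the blocks only through their orbits. Define
$$
\tilde\beta_{jk}=\hat\theta_e+\mathbb P_N\phi(\mathbf X),\qquad\hat V=n\hat\sigma^2/N .
$$
If (3.4) is infeasible, take $\phi=0$ and $\hat V=1$.

The confidence interval is $\tilde\beta_{jk}\pm z_{\alpha/2}(\hat V/n)^{1/2}$. The one-sided test rejects $\beta_{jk}=b$ when $\sqrt n(\tilde\beta_{jk}-b)>z_\alpha\hat V^{1/2}$. The procedure is symmetric in $j$ and $k$ and never estimates a base measure.

## 4 Theoretical Properties

Unless stated otherwise, we assume that
$$
n\le d,\qquad\log^9d\le n,\qquad s\log d=o(\sqrt n).\tag{4.1}
$$
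The middle condition is also implied by Assumption 4.3 of YNL. Since $s$ is only an upper bound on the degree, we may take $s\to\infty$.

### 4.1 Theoretical Results for Parameter Estimation

**Assumption 4.1.** For all $l$ and $u\in\mathbb R^d$, we have $\mathbb E\exp(|X_l-\mathbb EX_l|/K)\le2$ and $\|u^T(X-\mathbb EX)\|_{L^8}\le K\|u\|_2$.

**Assumption 4.2** (at node $l$). $\|\beta_l\|_0\le s$ and $\lambda_{\min}(H^l)\ge\rho$.

Let $\mathcal P(K,\rho,s)$ be the class of laws (1.1) that satisfy Assumption 4.1, and Assumption 4.2 at every node. Gaussian laws with spectrum bounded away from zero and infinity belong to such a class (YNL, Proposition B.1). The pilot estimator has the usual Lasso rates.

**Proposition 4.3.** Under Assumption 4.1, fix $m$ and a large enough $A$. With high probability, simultaneously at all nodes where Assumption 4.2 holds,
$$
\|\hat\beta_l-\beta_l\|_2\le9\sqrt s\lambda/\rho,\qquad\|\hat\beta_l-\beta_l\|_1\le36s\lambda/\rho .
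$$

### 4.2 Validity of the Window Score Test

**Theorem 4.4.** Fix $m$, $R$ and $A\ge A_0(K,\rho,m,R)$. Uniformly over $\mathcal P(K,\rho,s)$ and all pairs $\{j,k\}$,
$$
\sqrt n(\tilde\beta_{jk}-\beta_{jk})/\hat V^{1/2}\rightsquigarrow N(0,1),\tag{4.2}
$$
and
$$
\hat V\le\frac m{(m-1)I_{\Lambda,m}}+o_P(1)\le\frac6\rho+o_P(1).
$$
The same holds for a prescribed window of bounded size containing $j$ or $k$. In that case Assumption 4.2 is needed only at the nodes of the window.

Taking $\Lambda=\{j\}$ gives root-$n$ intervals however large the degrees of $k$ and of the other nodes are.

The eighth-moment bound is not among YNL's assumptions, so we also compare the two procedures under their conditions. Let $h^l=W^l/\{1+\exp(\beta_l^TW^l)\}$. Let $u_j$ have $k$-th entry one and satisfy $H^ju_j=\kappa_j\mathbf e_k$, and define $u_k,\kappa_k$ symmetrically. At the true parameter, the composite pairwise score is a multiple of the $U$-statistic with kernel
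$$
\phi^\circ=(u_j^Th^j+u_k^Th^k)/(\kappa_j+\kappa_k).
$$
This normalization gives unit slope in $\beta_{jk}$. The variance that governs its local power is therefore $V_{\rm ps}=4\operatorname{Var}\mathbb E(\phi^\circ\mid X_1)$.

**Proposition 4.5.** (i) $V_{\rm ps}\ge1/I_{\{j,k\}}$.

(ii) Assume only $d\ge n$ and the hypotheses of Theorem 4.7 of YNL. Use $\Lambda=\{j,k\}$ and their estimator as the pilot. In (3.4), replace $\lambda$ by their $\lambda_D$ and $A$ by $A(1+w_0)$, with $w_0$ as in their Assumption 4.6. For fixed $m$ and large fixed $A$, (4.2) holds and $\hat V\le V_{\rm ps}+C/m+o_P(1)$, where $C$ does not depend on $m$.

### 4.3 Efficiency of the Window Score Test

For $a\ne b$ let $\chi_{ab}=\|E_aE_b-E_{\{a,b\}}\|_{\rm op}$, and put $\chi_{aa}=0$. This is the maximal correlation of $X_a$ and $X_b$ given the other variables.

**Assumption 4.6.** For constants $\gamma>0$ and $B\ge1$:

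(M.1) $\gamma\operatorname{Var}F\le\sum_l\|Q_lF\|^2$ for all $F\in L^2(P)$.

(M.2) $\|\beta_l\|_1\le B$ and $\chi_{ab}\le B|\beta_{ab}|$ for all $l,a,b$.

Condition (M.1) says that the Gibbs sampler has a spectral gap. The constant $B$ need not be small. Let $\mathcal P_{\rm mix}$ consist of the laws in $\mathcal P(K,\rho,s)$ that satisfy Assumption 4.6.

**Proposition 4.7.** (i) The bound $\chi_{ab}\le C|\beta_{ab}|$ holds if all exponential tilts of the base measures are normalizable with uniformly bounded variance. This covers any mixture of bounded and Gaussian nodes. It also holds if all $\beta_{ab}\le0$ and the base measures are uniformly sub-exponential probability measures on $[0,\infty)$, as in Poisson and exponential models.

(ii) If $\|\chi\|_{\rm op}\le1-\gamma$, then (M.1) holds.

(iii) Suppose that $|X_l|\le\kappa$, $\operatorname{Var}X_l\ge1/\kappa$, $\|\beta_l\|_1\le\kappa$ and $\|\beta_l\|_0\le s$ for all $l$. Then (M.1) alone implies $P\in\mathcal P_{\rm mix}$, with constants depending only on $\kappa$ and $\gamma$.

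We can now state the main theorem. Write $\mathcal P'=\mathcal P(2K,\rho/2,2s)$.

**Theorem 4.8** (Efficiency in the joint model). Assume (4.1). There are deterministic sequences $m_n,R_n,A_n$, for which every orbit has at most $n$ points, such that the following hold uniformly in $\{j,k\}$.

(i) The limit (4.2) holds uniformly over $\mathcal P'$.

(ii) Uniformly over $\mathcal P_{\rm mix}$, we have $\hat VI\to1$ in probability and
$$
\sqrt{nI}\,(\tilde\beta_{jk}-\beta_{jk})\rightsquigarrow N(0,1).
$$

(iii) Let $P_n\in\mathcal P_{\rm mix}$ and $\sqrt n\{\beta_{jk}(P_n)-b_n\}\to h>0$. At $P_n$, the one-sided test of $\beta_{jk}=b_n$ has power
$$
\Phi\big(h\sqrt{I(P_n)}-z_\alpha\big)+o(1).\tag{4.3}
$$
Every test with asymptotic level $\alpha$ over $\{P\in\mathcal P':\beta_{jk}=b_n\}$ has power at most (4.3) at $P_n$.

The procedure consists of convex programs of polynomial size, and it stays valid when Assumption 4.6 fails. For fixed $D$ and $\vartheta$, the two-star model satisfies Proposition 4.7(iii), because spectral gaps tensorize over independent components. In that model, the efficiency of our test relative to that of YNL is at least the right side of (2.1).

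The sparsity condition in Theorem 4.8 cannot be weakened.

**Proposition 4.9.** Let $K,B$ be large enough and $\rho,\gamma$ small enough. Suppose that $d\ge n^{1+\eta}$ for some $\eta>0$, that $\log^9d\le n$, and that $\liminf s\log d/\sqrt n>0$. Then there is $h>0$ with the following property. Every test with asymptotic level $\alpha$ at $N(0,\mathrm{Id})$ has power at most $\alpha+o(1)$ along some sequence $P_n\in\mathcal P_{\rm mix}$ with $\sqrt n\beta_{jk}(P_n)\to h$.

## 5 Conclusion

Under Assumption 4.6, efficient edge inference is possible with every base measure unknown, up to the same sparsity threshold as in the Gaussian model. The result is asymptotic. Any efficiency below one is reached with constant tuning parameters, but our bounds on those constants are very large, and the sequences in Theorem 4.8 come from a diagonal argument. We do not address practical tuning, or efficiency in the joint model when Assumption 4.6 fails.

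## A Proof of the Main Results

Translating the coordinates changes neither $\beta$, the informations nor the procedure, so we assume $\mathbb EX=0$. Uniform statements are proved along an arbitrary sequence of laws and pairs. Taking $F=x_jx_k$ and using (3.2) gives
$$
\rho/3\le I_{\Lambda,m}\le I_\Lambda\le I\le K^4 .
$$

### A.1 Proof of Theorem 4.4

Let $\omega(v)$ be the oscillation (maximum minus minimum) of $v^TT$ on the orbit of a block. The next lemma is proved in §B.1.

**Lemma A.1.** Let $m$ and $|\Lambda|$ be bounded, and put $\Gamma=\max_ln^{-1}\sum_iX_{il}^8$.

(i) $\mathbb E\Gamma\le C$, and $\Gamma\le C$ with high probability. Also $\max_f\mathbb P_N\omega(\mathbf e_f)^4\le C\Gamma$.

(ii) $\|\omega(v)\|_{L^6}\le C\|v\|_1$ and $\|\omega(v)\|_{L^6}\le C\|v\|_2$.

(iii) Let $\xi_f$ and $Z$ be functions of a block with $|\xi_f|\le Z\omega(\mathbf e_f)$ and $\|Z\|_{L^6}\le z$. With high probability, $\mathbb P_NZ^4\le2z^4$ and $\max_f|\mathbb P_N\xi_f-\mathbb E\xi_f|\le Cz\sqrt{\log d/n}$.

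Only the second bound in (ii) uses the eighth-moment condition on linear forms.

*Proof of Theorem 4.4.* Condition on a pilot sample for which Proposition 4.3 holds. Then $\Lambda$ is fixed, and $\delta=\theta-\hat\theta$ satisfies $\|\delta\|_1\le Cs\lambda$ and $\|\delta\|_2\le C\sqrt s\lambda$. Put $\varrho=\|\omega(\delta)\|_{L^6}$, so that $\varrho\le C\sqrt s\lambda$.

Along the family (3.1) with parameter $\hat\theta+t\delta$, the derivative of a mean is a covariance with $\delta^TT$. The derivative of a covariance is a joint third central moment with $\delta^TT$. Hence, for functions $\phi,\phi'$ on an orbit,
$$
|\mathbb E(\phi\mid\mathcal O)-\hat{\mathbb E}\phi-\widehat{\operatorname{Cov}}(\phi,\delta^TT)|\le\|\phi\|_\infty\,\omega(\delta)^2,\tag{A.1}
$$
$$
|\operatorname{Cov}(\phi,\phi'\mid\mathcal O)-\widehat{\operatorname{Cov}}(\phi,\phi')|\le\operatorname{osc}(\phi)\operatorname{osc}(\phi')\,\omega(\delta).\tag{A.2}
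$$

**Step (i): Feasibility and the variance bound.** Let $\bar H=\mathbb E\,\widehat{\operatorname{Cov}}(T)$. By (A.2) and Lemma A.1(ii), $\|\bar H-mH_{\Lambda,m}\|_{\rm op}\le C\varrho\to0$. By (3.2), $\lambda_{\min}(H_{\Lambda,m})\ge\rho/(3|\Lambda|)$. So $w=\bar H^{-1}\mathbf e_e$ satisfies $\|w\|_2\le C$ for large $n$, with $C$ independent of $A$.

Consider $\phi=w^T(T-\hat{\mathbb E}T)$. It has $\hat{\mathbb E}\phi=0$ and $\|\phi\|_\infty\le\omega(w)$, and the vector $\hat{\mathbb E}(\phi T)$ has mean $\mathbf e_e$. By Lemma A.1(iii), this choice is feasible with high probability once $A$ is large. Its objective value is
$$
w^T\bar Hw+o_P(1)=(mI_{\Lambda,m})^{-1}+o_P(1).
$$
Since $n/N\to m^2/(m-1)$, the bound on $\hat V$ follows.

**Step (ii): Normality.** Now let $\phi$ solve (3.4). Its second constraint gives $1-\lambda\le\hat\sigma\{\mathbb P_N\omega(\mathbf e_e)^2\}^{1/2}$, so $\hat\sigma\ge c>0$ with high probability. Write
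$$
\tilde\beta_{jk}-\beta_{jk}=\mathbb P_N\{\phi-\mathbb E(\phi\mid\mathcal O)\}+\{\mathbb P_N\mathbb E(\phi\mid\mathcal O)-\delta_e\}.
$$
By (A.1) and the constraints, the second term is at most $\lambda\|\delta\|_1+O_P(A\varrho^2)$ in absolute value.

Given all orbits, the first term is an average of independent centered variables bounded by $2AN^{1/4}$. By (A.2), their average variance is $\hat\sigma^2+O_P(A^2\varrho)$. When this is bounded away from zero, the conditional Berry–Esseen error is $O(AN^{-1/4})$. Thus (4.2) holds provided that
$$
\lambda\to0,\qquad\sqrt n(\lambda\|\delta\|_1+A\varrho^2)\to0,\qquad A^2\varrho\to0,\qquad A^4/n\to0.\tag{A.3}
$$
These conditions follow from $s\log d=o(\sqrt n)$. ∎

### A.2 Proof of Proposition 4.5

For the window $\{j\}$ and $m=2$, we have $h^j=T-\mathbb E(T\mid\mathcal O)$. So $\mathbb E(h^jT_f)$ is the corresponding column of $H^j$ if $j\in f$, and is zero otherwise. The same holds for $k$. Therefore, for the window $\Lambda=\{j,k\}$,
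$$
\mathbb E(\phi^\circ\mid\mathcal O)=0,\qquad\mathbb E(\phi^\circ T)=\mathbf e_e,\qquad\mathbb E\phi^{\circ2}\le2/(\kappa_j+\kappa_k).
$$
If $F\in\mathcal T$ has $v_e=1$, then $\mathbb E[\phi^\circ\{Q_\Lambda F(X_1)+Q_\Lambda F(X_2)\}]=\mathbb E(\phi^\circ v^TT)=1$. The Cauchy–Schwarz inequality proves (i).

For (ii), let $s^*\ge1$ be the maximum degree and $\epsilon_n=s^*\sqrt{\log d/n}$. The hypotheses of YNL give sub-exponential coordinates, $\log^9d=o(n)$, $\|u_l\|_1\le1+w_0$ and, by their (4.9), $\kappa_l\ge\nu_*>0$ for $l=j,k$. Their Assumption 4.6 also gives
$$
\lambda_D\asymp(1+w_0)\epsilon_n\log^2d,\qquad(1+w_0)^2\epsilon_n\log^2d\to0,\qquad\sqrt n\epsilon_n\lambda_D\to0.
$$
Their Theorem 4.4 and Lemma A.3 give $\|\delta\|_1\le C\epsilon_n$ with high probability. Hence $\varrho\le C\epsilon_n$, and (A.3) holds for the modified tuning parameters.

It remains to repeat Step (i). Let $\bar\phi$ be the average of $\phi^\circ$ over all pairs of rows in a block. It has mean zero on each orbit and satisfies $\mathbb E(\bar\phi T)=\mathbf e_e$ and $\|\operatorname{osc}\bar\phi\|_{L^6}\le C(1+w_0)$. By Lemma A.1(iii) and (A.2), $\bar\phi-\hat{\mathbb E}\bar\phi$ is feasible with high probability, with objective value $\mathbb E\bar\phi^2+o_P(1)$. Hoeffding's variance formula gives $m\mathbb E\bar\phi^2\le V_{\rm ps}+2/\{\nu_*(m-1)\}$ and $V_{\rm ps}\le2/\nu_*$. This proves (ii). ∎

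### A.3 Proof of Theorem 4.8

Let $\mathcal N_R(S)$ be the set of nodes reachable from $S$ in at most $R$ steps along edges with $|\beta_{ab}|\ge1/R$. By (M.2), $|\mathcal N_R(S)|\le|S|(1+BR)^R$. The proof rests on two lemmas, established in Appendix C.

**Lemma A.2** (Bounded windows suffice). For each $\varepsilon>0$ there are $R_0$ and $M$, depending only on $\varepsilon,K,\rho,\gamma,B$, with the following property. Let $P\in\mathcal P_{\rm mix}$ and $\Lambda_0=\mathcal N_{R_0}(\{j,k\})$. There is a centered $F^*=q_v+\sum g_l\in\mathcal T$, involving only nodes of $\Lambda_0$, such that
$$
v_e=1,\qquad\|v\|_1\le M,\qquad\sup|g_l|\le M,\qquad I\le\|F^*\|^2\le I_{\Lambda_0}+\varepsilon .
$$

**Lemma A.3** (Bounded blocks suffice). For each $r$, we have $I_\Lambda-I_{\Lambda,m}\to0$ as $m\to\infty$. The convergence is uniform over $d$, $s$, $P\in\mathcal P_{\rm mix}$ and windows $\Lambda\supset\{j,k\}$ with $|\Lambda|\le r$.

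*Proof of parts (i) and (ii).* Fix a small $\varepsilon>0$ and take $R_0,\Lambda_0,F^*$ from Lemma A.2. By Lemma A.3, choose $m\ge1/\varepsilon$ so that $I_{\Lambda_0,m}\ge I-2\varepsilon$ throughout $\mathcal P_{\rm mix}$. Choose $R\ge2BR_0$, and choose $A$ so that Theorem 4.4 applies to $\mathcal P'$.

Fewer than $R$ entries of $\beta_l$ exceed $B/R$ in absolute value. Once the pilot errors are below $B/(2R)$, every $a$ with $|\beta_{la}|\ge1/R_0$ is therefore among the $R$ nodes selected from $l$. So $\Lambda\supset\Lambda_0$ with high probability, and Theorem 4.4 gives
$$
\hat V\le\{(1-\varepsilon)(I-2\varepsilon)\}^{-1}+o_P(1).
$$

For the reverse bound, let $v$ be the coefficient vector of $F^*$. The constraints in (3.4) imply
$$
1-\lambda M\le\hat\sigma\{\mathbb P_N\widehat{\operatorname{Var}}(v^TT)\}^{1/2}.
$$
By (A.2) and (3.2), the average on the right is at most $m\|F^*\|^2+o_P(1)$. Hence $\hat V\ge(I+\varepsilon)^{-1}-o_P(1)$.

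Thus, for each integer $p$, there are fixed tuning parameters and an index $n_p$ such that three statements hold for $n\ge n_p$:

- The Kolmogorov distance in (4.2) is at most $1/p$ over $\mathcal P'$.
- $\mathbb P(|\hat VI-1|>1/p)\le1/p$ over $\mathcal P_{\rm mix}$.
- $(m!)^{2(R+1)^R}\le n$.

Take $n_p$ increasing, and use the $p$-th choice of parameters for $n_p\le n<n_{p+1}$. This proves (i) and (ii).

*Proof of part (iii).* The power formula follows from (ii). For the upper bound, fix $\varepsilon$ and take $F^*$ for $P=P_n$. Put
$$
t=\beta_{jk}(P)-b_n,\qquad\Omega=\Big\{\max_{l\in\Lambda_0}|x_l|\le3K\log n\Big\},\qquad dP'=Z^{-1}e^{-tF^*}1_\Omega\,dP .
$$
The indicator and the additive part of $F^*$ can be absorbed into the base measures. So $P'$ has the form (1.1) with coefficients $\beta-tv$, and $\beta_{jk}(P')=b_n$. Its degree is at most $s+|\Lambda_0|\le2s$ for large $n$.

We have $P(\Omega^c)=O(n^{-3})$, $\sup_\Omega|tF^*|\to0$ and $\|F^*\|_{L^4}=O(1)$. Consequently
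$$
Z=1+t^2\|F^*\|^2/2+o(1/n).
$$
Moreover, $dP'/dP$ is at most $1+o(1)$ and tends to one in $L^2(P)$. Hence Assumption 4.1 holds for $P'$ with $2K$. Since $\ell''$ is bounded and Lipschitz, Hölder's inequality gives $\max_l\|H^l(P')-H^l(P)\|_{\rm op}\to0$. So $P'\in\mathcal P'$ for large $n$.

Pass to a subsequence on which $\|F^*\|\to\sigma$. Under $P^n$, the likelihood ratio $\mathcal L=dP'^n/dP^n$ satisfies
$$
\log\mathcal L=-t\sum_iF^*(X_i)-h^2\sigma^2/2+o_P(1)\rightsquigarrow N(-h^2\sigma^2/2,\ h^2\sigma^2).
$$
Every test $\psi$ and every $c>0$ satisfy $\mathbb E_P\psi\le c\,\mathbb E_{P'}\psi+\mathbb E_P(1-c\mathcal L)_+$. Take limits and use the Neyman–Pearson value of $c$. This gives $\limsup\mathbb E_P\psi\le\Phi(h\sigma-z_\alpha)$. Since $\|F^*\|^2\le I+\varepsilon$ and $\varepsilon$ is arbitrary, (iii) follows. ∎

### A.4 Proof of Proposition 4.9

We adapt the sparse mixture of Ren et al. (2015). Take $t=\lfloor c_1\sqrt n/\log d\rfloor$ with $c_1$ small enough that $t<s$, and let $a^2=c_2\log d/n$ with $0<4c_2<\eta/(1+\eta)$. Let $u$ be the indicator of a uniformly random $t$-subset of $[d]\setminus\{j,k\}$. Put $z=\mathbf e_j-\mathbf e_k$ and
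$$
\Sigma_u=\mathrm{Id}+a(zu^T+uz^T).
$$
The law $N(0,\Sigma_u)$ has degree at most $t+1$. The Schur complement formula gives $\beta_{jk}=a^2t/(1-2a^2t)\sim c_1c_2/\sqrt n$. Since $at\to0$, the absolute row sums of $\Sigma_u^{-1}-\mathrm{Id}$ tend to zero. By Proposition 4.7 and Proposition B.1 of YNL, these laws lie in $\mathcal P_{\rm mix}$.

Let $u'$ be an independent copy of $u$. Under $N(0,\mathrm{Id})^n$, the likelihood ratio of the mixture has second moment
$$
\mathbb E(1-2a^2u^Tu')^{-n}\le\mathbb E\,d^{\,4c_2u^Tu'}\le\exp\{t^2d^{4c_2}/(d-2)\}\to1 .
$$
Here the hypergeometric moment generating function was bounded by the binomial one. The total variation distance tends to zero, so the average power over $u$ is at most $\alpha+o(1)$. ∎

## B Proof of the Auxiliary Results for Estimation

### B.1 Proof of Lemma A.1

(i) Split each $X_{il}^8$ according to whether $|X_{il}|\le3K\log d$. The large parts contribute $O(d\cdot d^{-3/2})$ to $\mathbb E\Gamma$. For the small parts, Bernstein's inequality and $\log^9d\le n$ bound the probability of a deviation $x\ge1$ in one coordinate by $d^{-cx}$. A union bound and integration give both claims about $\Gamma$. The last claim follows from $\omega(\mathbf e_{\{a,b\}})\le2m\max_i|X_{ia}|\max_i|X_{ib}|$, with maxima over the block.

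(ii) For each of the boundedly many permutations, $v^TT$ is a sum of boundedly many terms. Each has the form $v_{ab}X_{ia}X_{i'b}$ with $a,b\in\Lambda$, or $X_{i'a}\sum_{b\notin\Lambda}v_{ab}X_{ib}$. Apply Hölder's inequality with $1/6=1/24+1/8$.

(iii) The variables $(Z/z)^4$ are uniformly integrable, which gives the first claim. With (i), it follows that $\max_f\mathbb P_N\xi_f^2\le Cz^2$ with high probability. Also $\operatorname{Var}\xi_f\le Cz^2$. Apply symmetrization for probabilities (van der Vaart and Wellner, 1996, Lemma 2.3.7), then Hoeffding's inequality to the random signs, then a union bound over at most $|\Lambda|d$ pairs. ∎

### B.2 Proof of Proposition 4.3

Drop the node index, and let $L$ be the loss in (3.3). Given the orbits of the pairs, the terms $\ell'(\beta^TW_i)W_{ia}$ are independent, centered and bounded by $|W_{ia}|$. By Hoeffding's inequality and Lemma A.1(i), $\|\nabla L(\beta)\|_\infty\le\lambda/2$ at all nodes with high probability, if $A$ is large.

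For a unit vector $u$, let $G_u=\ell''(\beta^TW)\min\{(u^TW)^2,\tau^2\}$. Since $\mathbb E(u^TW)^4\le C$, there is a constant $\tau$ with $\mathbb EG_u\ge3\rho/4$ for all $u$. Consider the supremum of $|n_1^{-1}\sum_iG_u(W_i)-\mathbb EG_u|$ over unit vectors with $\|u\|_1\le4\sqrt s$. By symmetrization, contraction and $\mathbb E\Gamma\le C$, its mean is $O(\sqrt{s\log d/n})$. By the bounded differences inequality, it exceeds $\rho/4$ with probability at most $e^{-cn}$. This allows a union bound over the nodes.

Because $\ell''(x+y)\ge\ell''(x)e^{-|y|}$,
$$
\ell(x+y)-\ell(x)-\ell'(x)y\ge\ell''(x)\min(y^2,1)/3 .
$$
So $\mathcal D(\Delta)=L(\beta+\Delta)-L(\beta)-\nabla L(\beta)^T\Delta$ is at least $\rho\|\Delta\|_2^2/6$ whenever $\|\Delta\|_2\le1/\tau$ and $\|\Delta\|_1\le4\sqrt s\|\Delta\|_2$.

Let $S$ be the support of $\beta$, and let $\Delta=t(\hat\beta-\beta)$ with $t\in[0,1]$. Convexity gives
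$$
0\le\mathcal D(\Delta)\le\tfrac32\lambda\|\Delta_S\|_1-\tfrac12\lambda\|\Delta_{S^c}\|_1 .
$$
Thus $\|\Delta\|_1\le4\sqrt s\|\Delta\|_2$, and $\|\Delta\|_2\le1/\tau$ forces $\|\Delta\|_2\le9\sqrt s\lambda/\rho=o(1)$. By continuity in $t$, this bound holds at $t=1$. ∎

## C Proof of the Auxiliary Results for Efficiency

In §C.1 and §C.2, the constant $C$ depends only on $K,\rho,\gamma,B$.

### C.1 Three Technical Lemmas

We use a standard fact about closed subspaces $U,V$ of a Hilbert space, with projections $\Pi_U,\Pi_V$ (Deutsch, 1995):
$$
\|\Pi_U\Pi_V-\Pi_{U\cap V}\|=\|\Pi_{U^\perp}\Pi_{V^\perp}-\Pi_{U^\perp\cap V^\perp}\|.
$$
Since $P$ is equivalent to a product measure, the ranges of $E_a$ and $E_b$ intersect in the range of $E_{\{a,b\}}$. Let $\Pi_{ab}$ be the projection onto the intersection of the ranges of $Q_a$ and $Q_b$. Then, for $a\ne b$,
$$
\big|\langle Q_aF,Q_bF\rangle-\|\Pi_{ab}F\|^2\big|\le\chi_{ab}\|Q_aF\|\|Q_bF\|.\tag{C.1}
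$$
The projection $\Pi_{ab}$ annihilates every function that does not depend on $x_a$, and every function that does not depend on $x_b$. By (M.2), the symmetric matrix $\chi$ has row sums at most $B^2$. Put $L_\Lambda=\sum_{l\in\Lambda}Q_l$.

For $F=q_v+\sum g_l\in\mathcal T$, write $[F]^2=\|v\|_2^2+\sum_l\operatorname{Var}g_l$.

**Lemma C.1.** We have $\operatorname{Var}F\le C[F]^2$. If every term of $F$ involves a node of $\Lambda$, then $[F]\le C\|Q_\Lambda F\|$. The constants do not depend on $\Lambda$.

*Proof.* We have $Q_lF=Q_l(g_l+x_lv_l^Tx_{\setminus l})$ and $\|x_lv_l^Tx_{\setminus l}\|\le K^2\|v_l\|_2$. The first claim follows from (M.1).

The second inequality in (3.2), for the window $\{l\}$ and $m=2$, gives $\rho\|v_l\|_2^2\le2\|Q_lF\|^2$. Condition (M.1), applied to $g_l$, gives $\gamma\operatorname{Var}g_l\le\|Q_lg_l\|^2$. Hence
$$
\|v_l\|_2^2+\operatorname{Var}g_l\le C\|Q_lF\|^2.\tag{C.2}
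$$
So $[F]^2\le C\mathcal E$, where $\mathcal E=\sum_{l\in\Lambda}\|Q_lF\|^2$.

Next, $\Pi_{ab}F=v_{ab}\Pi_{ab}(x_ax_b)$. By (C.1) and (C.2),
$$
\|L_\Lambda F\|^2\le(1+B^2)\mathcal E+K^4\sum_{l\in\Lambda}\|v_l\|_2^2\le C\mathcal E .
$$
Finally, $\mathcal E=\langle Q_\Lambda F,L_\Lambda F\rangle\le C\|Q_\Lambda F\|\mathcal E^{1/2}$. ∎

**Lemma C.2.** For each $r$ and $\varepsilon>0$ there is $R$ with the following property. If $|S|\le r$, $\Lambda\supset\mathcal N_R(S)$, and $F$ is a centered function of $X_S$, then $\|E_\Lambda F\|\le\varepsilon\|F\|$.

*Proof.* Let $\|F\|=1$, $F_t=e^{-tL_\Lambda}F$ and $y_l(t)=\|Q_lF_t\|$. By (C.1),
$$
\tfrac12(y_l^2)'=-\sum_{a\in\Lambda}\langle Q_lF_t,Q_aF_t\rangle\le y_l\sum_a\chi_{la}y_a .
$$
Since $y(0)\le\mathbf 1_S$, Gronwall's inequality gives $y(t)\le e^{t\chi}\mathbf 1_S$ entrywise. In particular, $\sum_ly_l(t)\le re^{B^2t}$.

Let $a\in S$ and $l\notin\Lambda$. Every walk from $a$ to $l$ with $p\le R$ steps uses an entry of $\chi$ that is at most $B/R$. Summing over the position of that step gives $(\chi^p)_{al}\le pB^{2p}/R$. For $p>R$, the same bound follows from the row sums. Hence $y_l(t)\le rB^2te^{B^2t}/R$ for $l\notin\Lambda$, and
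$$
\sum_{l\notin\Lambda}y_l(t)^2\le r^2B^2te^{2B^2t}/R .
$$
By (M.1), $\tfrac12(\|F_t\|^2)'\le-\gamma\|F_t\|^2+\sum_{l\notin\Lambda}y_l^2$. Since $E_\Lambda F=E_\Lambda F_t$,
$$
\|E_\Lambda F\|^2\le\|F_t\|^2\le e^{-2\gamma t}+r^2B^2te^{2B^2t}/(\gamma R).
$$
Choose $t$ large, and then $R$ large. ∎

Write $g^M$ for $g$ clipped to $[-M,M]$.

**Lemma C.3.** Let $M_1>1$, and let $g_1,\ldots,g_r$ be random variables with $\mathbb E(g_l^{M_1})^2\le C_0$. For some $M\in[1,M_1]$, the event $\mathcal B=\{\max_l|g_l|>M\}$ satisfies $M^2\mathbb P(\mathcal B)\le rC_0/\log M_1$.

*Proof.* Otherwise $\int_1^{M_1}2M\,\mathbb P(\max_l|g_l|>M)\,dM\ge2rC_0$. But this integral is at most $\sum_l\mathbb E(g_l^{M_1})^2\le rC_0$. ∎

### C.2 Proof of Lemma A.2

Take $\varepsilon<1$. Let $\mathcal T_S$ consist of the members of $\mathcal T$ that involve only nodes of $S$, and put
$$
J(S)=\inf\{\operatorname{Var}F:F\in\mathcal T_S,\ v_e=1\}.
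$$
For $S\supset\{j,k\}$, this quantity decreases with $S$ and is at most $K^4$.

**Step (i): Bounded near-minimizers.** Let $|S|\le r$. Take $F\in\mathcal T_S$ with $v_e=1$, centered $g_l$, and $\operatorname{Var}F\le J(S)+\varepsilon^2/2$. Lemma C.1 with $\Lambda=[d]$ gives $[F]\le C$.

Clip the $g_l$ at the level supplied by Lemma C.3. This changes $F$ only on $\mathcal B$, and raises its variance by at most $\mathbb E[(|q_v-\mathbb Eq_v|+rM)^21_{\mathcal B}]$. Since $\|q_v\|_{L^4}\le Cr$, the increase is below $\varepsilon^2/2$ for some $M_1=M_1(r,\varepsilon)$. After centering, we obtain $F_S\in\mathcal T_S$ with $v_e=1$ and $\|F_S\|^2\le J(S)+\varepsilon^2$. For this function, $\|v\|_1$, $\sup|g_l|$ and $\|F_S\|_{L^4}$ are all at most some $\bar M(r)\ge1$. We may take $\bar M$ nondecreasing.

**Step (ii): A scale at which $J$ is stable.** Put $S_0=\{j,k\}$ and $r_0=2$. Given $r_i$, let $R_i'$ be the radius from Lemma C.2 for size $r_i$ and accuracy $\varepsilon/\{r_i\bar M(r_i)\}$. Set
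$$
S_{i+1}=\mathcal N_{R_i'}(S_i),\qquad r_{i+1}=r_i(1+BR_i')^{R_i'} .
$$
By monotonicity, some $i\le i_*=2\lceil K^4/\varepsilon^2\rceil$ satisfies $J(S_i)\le J(S_{i+2})+\varepsilon^2$. Write $S'=S_{i+1}$, $S''=S_{i+2}$ and $F^*=F_{S_i}$. Let $R_0=\sum_{p\le i_*+1}R_p'$, which does not depend on $P$. Then $S''\subset\Lambda_0$.

If $G\in\mathcal T_{S''}$ has $v_e=0$, then $\operatorname{Var}(F^*+tG)\ge\|F^*\|^2-2\varepsilon^2$ for every real $t$. Therefore
$$
|\operatorname{Cov}(F^*,G)|\le\varepsilon\sqrt{2\operatorname{Var}G}.\tag{C.3}
$$

**Step (iii): Comparison with the window.** Choose $F\in\mathcal T$ with $v_e=1$ and $\|Q_{\Lambda_0}F\|^2\le I_{\Lambda_0}+\varepsilon$. Delete the terms that miss $\Lambda_0$, which does not change $Q_{\Lambda_0}F$. Lemma C.1 gives $[F]\le C$.

Split $F=F_1+F_2+F_3$. The part $F_1$ collects the terms inside $S''$, and $F_2$ collects the remaining terms that miss $S'$. What is left is
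$$
F_3=\sum_{a\in S'}x_aU_a,\qquad U_a=\sum_{b\notin S''}v_{ab}x_b .
$$
By Lemma C.1, $F$ and each of its three parts have variance at most $C$. We bound their covariances with $F^*$ in turn.

- By (C.3) with $G=F_1-F^*$, we have $\operatorname{Cov}(F^*,F_1)\ge\|F^*\|^2-C\varepsilon$.
- Since $F_2$ depends only on coordinates outside $S'$, we have $|\operatorname{Cov}(F^*,F_2)|\le C\|E_{S'}F^*\|\le C\varepsilon$.
- Each $U_a$ is centered, has norm at most $C$, and depends only on coordinates outside $S''$. Each $F^*x_a$ is a function of $X_{S'}$ with norm at most $K\bar M(r_{i+1})$. By the choice of $R'_{i+1}$, we have $|\mathbb E(F^*X_aU_a)|\le C\varepsilon/r_{i+1}$. Hence $|\operatorname{Cov}(F^*,F_3)|\le C\varepsilon$.

Also $\|E_{\Lambda_0}F^*\|\le\varepsilon$. Combining these bounds,
$$
\|F^*\|^2-C\varepsilon\le\operatorname{Cov}(F^*,F)=\langle F^*,Q_{\Lambda_0}F\rangle+\langle E_{\Lambda_0}F^*,F-\mathbb EF\rangle\le\tfrac12\|F^*\|^2+\tfrac12\|Q_{\Lambda_0}F\|^2+C\varepsilon .
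$$
So $\|F^*\|^2\le I_{\Lambda_0}+C\varepsilon$. Since $C$ does not depend on $\varepsilon$, rescaling $\varepsilon$ finishes the proof. ∎

### C.3 Proof of Lemma A.3

Take any sequence of laws and windows indexed by $m$. In this proof, limits refer to $m\to\infty$ and constants may depend on $r$. Let $v$ attain $I_{\Lambda,m}$. By (3.2), $\|v\|_2\le C$. Thus $q=q_v-\mathbb Eq_v$ satisfies $\|q\|_{L^4}\le C$.

**Step (i): Hoeffding decomposition.** The function $\Psi=\mathbb E\{\sum_{i\le m}q(X_i)\mid\mathcal O\}$ is centered, symmetric in the rows, and constant on orbits. Let $\zeta_1,\zeta_2$ be its first two Hoeffding components. Orthogonality gives
$$
m\|\zeta_1\|^2+\binom m2\mathbb E\zeta_2^2\le\mathbb E\Psi^2\le m\|q\|^2 .
$$
So $\|\zeta_1\|\le C$ and $\zeta_2=o_P(1)$. The first Hoeffding component of $\sum_iq(X_i)-\Psi$ is $u=q-\zeta_1$. Hence
$$
\|u\|^2\le I_{\Lambda,m}.\tag{C.4}
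$$

**Step (ii): $\zeta_1$ is additive in probability.** In an array of independent observations, let $\tau$ exchange the entries of two rows in a column $l\in\Lambda$. This changes the log density by $-\beta_l^TW^l$, which has bounded first moment. For every event $\mathcal A$ and every $x>0$,
$$
\mathbb P(\tau^{-1}\mathcal A)\le C/x+e^x\,\mathbb P(\mathcal A).
$$
A quantity that is $o_P(1)$ therefore remains so after a bounded number of exchanges.

The function
$$
\zeta_1(X_1)+\zeta_1(X_2)+\zeta_2(X_1,X_2)=\mathbb E(\Psi\mid X_1,X_2)
$$
is invariant under such an exchange. So each exchange alters the sum of $\zeta_1$ over the rows by $o_P(1)$.

Take independent copies $Y^l$ of $X$, one for each $l\in\Lambda$. Exchange, in turn, the $l$-th coordinate of the row $X$ with that of $Y^l$. At the end, the first row depends on $X$ only through $X_{\Lambda^c}$, and the row indexed by $l$ depends on $X$ only through $X_l$. By Fubini's theorem, we can fix the values of the $Y^l$ and obtain measurable functions with
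$$
\zeta_1(X)=g_0(X_{\Lambda^c})+\sum_{l\in\Lambda}g_l(X_l)+o_P(1).\tag{C.5}
$$
Move constants into $g_0$ so that $g_l(X_l)$ has median zero for each $l\in\Lambda$.

**Step (iii): From probability to mean square.** Fix $M_1>e$. Let $X'$ be obtained from $X$ by resampling coordinate $l$ from its conditional law. By (C.5),
$$
g_l(X_l)-g_l(X_l')=\zeta_1(X)-\zeta_1(X')+o_P(1).
$$
Clipping is bounded and 1-Lipschitz, so $\|Q_lg_l^{M_1}\|^2\le\|\zeta_1\|^2+o(1)$. By (M.1) and the zero median, for large $m$,
$$
\mathbb E(g_l^{M_1})^2\le2\operatorname{Var}g_l^{M_1}\le C_0,
$$
where $C_0$ does not depend on $M_1$. Take $M$ and $\mathcal B$ from Lemma C.3, and set $G=q-\sum_{l\in\Lambda}g_l^M$. This is a member of $\mathcal T$ with $v_e=1$.

Let $X^*$ be obtained from $X$ by resampling $X_\Lambda$ given $X_{\Lambda^c}$. Then
$$
I_\Lambda\le\|Q_\Lambda G\|^2=\tfrac12\mathbb E\{G(X)-G(X^*)\}^2 .
$$
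The event that $X$ or $X^*$ lies in $\mathcal B$ contributes at most
$$
C\{\mathbb P(\mathcal B)^{1/2}+M^2\mathbb P(\mathcal B)\}\le C/\sqrt{\log M_1}.
$$
Outside that event, (C.5) gives $G(X)-G(X^*)=u(X)-u(X^*)+o_P(1)$. For fixed $M_1$, the function $G$ is bounded in $L^4$, so events of vanishing probability contribute $o(1)$. The remaining contribution is therefore at most $\|Q_\Lambda u\|^2+o(1)$. With (C.4),
$$
0\le I_\Lambda-I_{\Lambda,m}\le C/\sqrt{\log M_1}+o(1).
$$
Let $m\to\infty$, and then $M_1\to\infty$. ∎

### C.4 Proof of Proposition 4.7

(i) Since $\chi_{ab}\le1$, it suffices to treat small $\beta=\beta_{ab}$. Given the other variables, $(X_a,X_b)$ has law proportional to $e^{\beta xy}\mu(dx)\nu(dy)$, where $\mu,\nu$ are normalized tilts of the base measures. Put $k_1(x)=\int e^{\beta xy}\nu(dy)$ and $k_2(y)=\int e^{\beta xy}\mu(dx)$. The maximal correlation is the second singular value of the kernel $e^{\beta xy}(k_1k_2)^{-1/2}$. Comparison with the rank-one kernel $(k_1k_2)^{-1/2}$ bounds its square by
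$$
\iint\frac{(e^{\beta xy}-1)^2}{k_1(x)k_2(y)}\,\mu(dx)\nu(dy).\tag{C.6}
$$

Suppose all tilts have variance at most $\sigma^2$, and $|\beta|\sigma^2\le1/4$. By contraction, there are $x_0,y_0$ such that $x_0$ is the mean of $\mu$ tilted by $\beta y_0$, and $y_0$ is the mean of $\nu$ tilted by $\beta x_0$. After translating by $(x_0,y_0)$, we may assume that $\mu$ and $\nu$ are centered and $\sigma^2$-sub-Gaussian. Then $k_1,k_2\ge1$, and (C.6) is at most $(1-4\beta^2\sigma^4)^{-1/2}-1\le C\beta^2$.

In the nonnegative case, only nonpositive tilts occur, so $\mu$ and $\nu$ are uniformly sub-exponential. We have $|e^{\beta xy}-1|\le|\beta|xy$, and Jensen's inequality gives $k_1(x)k_2(y)\ge e^{-C|\beta|(x+y)}$. Again (C.6) is at most $C\beta^2$.

(ii) By (C.1), $\|L_{[d]}F\|^2\ge\gamma\langle F,L_{[d]}F\rangle$. So the spectrum of $L_{[d]}$ avoids $(0,\gamma)$. Its kernel consists of the constants, which gives (M.1).

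(iii) Part (i) gives (M.2). Let $F=u^T(X-\mathbb EX)$ with $\|u\|_2=1$. Resampling $X_l$ changes $F$ by at most $2\kappa|u_l|$. So (M.1) gives $\operatorname{Var}(F^p)\le Cp^2\mathbb EF^{2p-2}$. Taking $p=1,\ldots,4$ in turn proves Assumption 4.1.

The conditional laws of $X_l$ have uniformly bounded density ratios, so $\operatorname{Var}(X_l\mid X_{\setminus l})\ge c$. Since $\beta_l^TW^l$ is bounded, $H^l\succeq c\operatorname{Cov}(X_{\setminus l})$. Finally, $\Pi_{ab}F=0$ for linear $F$. The last two steps in the proof of Lemma C.1 then give
$$
(1+B^2)\operatorname{Var}F\ge\sum_l\|Q_lF\|^2\ge c .
$$
This proves Assumption 4.2. ∎
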